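# DASHA Is Optimal Down to the Constant: Sharp Round Complexity of Distributed Nonconvex Optimization with Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the compression term in the complexity of DASHA (Tyurin and Richtárik, 2022) can be improved. Consider $n$ nodes with independent unbiased compressors of variance $\omega$, in the regime where this term dominates. Under mean-squared smoothness, the minimax number of rounds needed to find an $\varepsilon$-stationary point is
$$(4+o(1))\,\frac{\omega L_+\Delta}{\sqrt n\,\varepsilon}.$$
DASHA attains this value once its stepsize and momentum are retuned. The matching lower bound holds for all randomized methods, including those with local steps and arbitrary encodings of their messages. Under the stronger assumption that each node's function is smooth, we prove a lower bound with constant $2$, so no method improves on retuned DASHA by more than a factor of two. Finally, periodic uncompressed rounds achieve the constant $2\sqrt2$, even when charged at full cost. Thus removing client synchronization has a provable price.

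## 1 Introduction

When a large nonconvex model is trained on many machines, sending gradients often takes longer than computing them. Compression shortens each message but increases the number of rounds. For MARINA (Gorbunov et al., 2021) and DASHA (Tyurin and Richtárik, 2022), the increase over gradient descent is a factor $\mathcal O(1+\omega/\sqrt n)$. DASHA achieves this without sending any uncompressed vector after initialization.

A lower bound of the same order would leave room for a method a hundred times faster. It also could not tell whether uncompressed rounds are useful, because the two methods have the same rate. Both questions concern the leading constant, which we compute.

### 1.1 Problem formulation

The nodes and a server jointly solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
starting from $x^0=0$. Only node $i$ can evaluate $f_i$ and $\nabla f_i$. An *$\varepsilon$-solution* is a random point $\widehat x$ with $\mathrm E\|\nabla f(\widehat x)\|^2\le\varepsilon$.

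### 1.2 Unbiased compressors

**Assumption 1.1.** Each compressor satisfies $\mathrm E\,\mathcal C_i(x)=x$ and $\mathrm E\|\mathcal C_i(x)-x\|^2\le\omega\|x\|^2$ for all $x$, where $\omega>0$. The randomness of the compressors is independent across nodes and rounds.

Two examples matter here.

- Rand$K$ keeps $K$ uniformly random coordinates and multiplies them by $d/K$. It has $\omega=d/K-1$.
- The *erasure compressor* returns $(\omega+1)x$ with probability $1/(\omega+1)$, and $0$ otherwise. In the first case we say that the node is *heard*. This is the partial participation mapping of Tyurin and Richtárik (2022, Appendix D) applied to the identity.

Both send $d/(\omega+1)$ coordinates on average.

### 1.3 Methods

All parties share random bits and are given $f_i(0)$ and $\nabla f_i(0)$ for every $i$. A round has three steps.

1. The server sends arbitrary information to the nodes.
2. Node $i$ evaluates $(f_i,\nabla f_i)$ at up to $J$ adaptively chosen points. The number $J$ is arbitrary but does not depend on $d$.
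3. Node $i$ chooses any vector $v_i$. The node and the server both observe $\mathcal C_i(v_i)$.

After $T$ rounds the server outputs any point. Every choice may be an arbitrary measurable function of what the party has seen.

### 1.4 Round complexity

The *round complexity* of a class of problems is the least $T$ with the following property. For every choice of compressors satisfying Assumption 1.1, some $T$-round method returns an $\varepsilon$-solution of every problem in the class, in every dimension.

**Table 1.** The leading constant $c$ in the cost $c\,\omega\Lambda\Delta/(\sqrt n\,\varepsilon)$, when the compression term dominates. An uncompressed round is charged as $\omega+1$ compressed rounds.

| Smoothness | Result | $c$ | Sync? |
|---|---|---|---|
| Mean-squared, $\Lambda=L_+$ | MARINA | $4$ | Yes |
| | DASHA, retuned (Thm. 6.1) | $\mathbf 4$ | No |
| | Lower bound (Thm. 6.2) | $\mathbf 4$ | No |
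| | Periodic synchronization (Thm. 6.7) | $\mathbf{2\sqrt2}$ | Yes |
| Individual, $\Lambda=\widehat L$ | DASHA, original analysis | $8\sqrt2$ | No |
| | DASHA, retuned (Thm. 6.1) | $\mathbf 4$ | No |
| | Lower bound (Thm. 6.5) | $\mathbf 2$ | No |

## 2 Related Work

**• Lower bounds with compression.** Huang et al. (2022) prove that $\Omega((1+\omega)L\Delta/\varepsilon)$ rounds are needed when the compressors may be dependent. He et al. (2023) treat independent compressors, for convex problems and linear-span methods. For nonconvex problems with identical functions, Tyurin et al. (2024) and Tyurin (2025) obtain bounds whose uplink term scales as $\omega/n$. None of these gives the nonconvex $\omega/\sqrt n$ term.

**• Lower bounds for finite sums.** The order $\sqrt n\,\Lambda\Delta/\varepsilon$ for the total number of gradient calls is optimal under mean-squared smoothness (Fang et al., 2018; Zhou and Gu, 2019). Peng et al. (2026) proved the same under individual smoothness. These are the closest earlier results. They count oracle calls, which are free in our model, and they do not identify the constant.

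As in Peng et al., our second construction gives the nodes vectors with a weak common component. We take chains of gated stages, random embeddings and soft projections from Carmon et al. (2020), and randomly revealed coordinates from Arjevani et al. (2023).

**• Exact constants.** Exact minimax bounds are known in deterministic convex optimization (Kim and Fessler, 2016; Drori, 2017). With compression, Thomsen et al. (2026) give tight analyses of particular error feedback methods. Our upper bound optimizes Young's inequality as in the analysis of EF21 (Richtárik et al., 2021), and it uses the constant $L_+$ of Szlendak et al. (2022). We know of no earlier sharp minimax constant for nonconvex optimization with compression.

## 3 Contributions

**• The sharp constant.** Under mean-squared smoothness, we prove upper and lower bounds whose ratio tends to one. The same constant governs the number of coordinates that zero-respecting methods send with Rand$K$.

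**• A factor of two under the original assumptions.** Under the individual smoothness assumed by Tyurin and Richtárik, their constant $8\sqrt2$ can be lowered to $4$ but not below $2$. We do not determine the exact value in this case.

**• The price of no synchronization.** A method with periodic uncompressed rounds has a worst-case cost smaller by a factor $\sqrt2$ than that of every method without them.

## 4 Algorithm Description

We use DASHA in the gradient setting and change only its parameters.

**Algorithm 1 (DASHA).** Set $g_i^0=\nabla f_i(x^0)$, and write $g^t=\frac1n\sum_i g_i^t$. For $t=0,\dots,T-1$, compute
$$x^{t+1}=x^t-\gamma g^t,$$
$$g_i^{t+1}=g_i^t+\mathcal C_i\Big(\nabla f_i(x^{t+1})-\nabla f_i(x^t)-a\big(g_i^t-\nabla f_i(x^t)\big)\Big).$$
Output $\widehat x$ uniformly at random from $x^0,\dots,x^{T-1}$.

## 5 Assumptions

A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

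**Assumption 5.1.** The function $f$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 5.2 (mean-squared smoothness).** For all $x,y$,
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L_+^2\|x-y\|^2.$$

**Assumption 5.3 (individual smoothness).** Each $f_i$ is $L_i$-smooth, and $\frac1n\sum_iL_i^2\le\widehat L^2$.

Assumption 5.3 implies Assumption 5.2 with $L_+=\widehat L$. Let $T_+$ be the round complexity under Assumptions 5.1 and 5.2. Let $\widehat T$ be the round complexity under Assumptions 5.1 and 5.3 with $L=\widehat L$. We write
$$M_+:=\frac{L_+\Delta}{\sqrt n\,\varepsilon},\qquad \widehat M:=\frac{\widehat L\Delta}{\sqrt n\,\varepsilon}.$$

## 6 Theoretical Convergence Rates and Lower Bounds

All proofs are in Appendix B.

### 6.1 Mean-Squared Smoothness

**Theorem 6.1.** *Suppose that Assumptions 1.1, 5.1 and 5.2 hold. Put $\bar\omega=\omega+\sqrt{\omega(\omega+1)}$, and run Algorithm 1 with*
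$$a=1-\sqrt{\frac{\omega}{\omega+1}},\qquad\gamma=\Big(L+\frac{\bar\omega L_+}{\sqrt n}\Big)^{-1}.$$
*Then*
$$\mathrm E\|\nabla f(\widehat x)\|^2\le\frac{2\Delta}{\gamma T}\le\frac{\Delta}{T}\Big(2L+\frac{(4\omega+1)L_+}{\sqrt n}\Big).$$

Our main result is that the constant $4$ cannot be reduced.

**Theorem 6.2.** *For every $\eta>0$ there is $C=C(\eta)$ with the following property. If $n\ge C$, $M_+\ge C$ and $L\ge CL_+/\sqrt n$, then for every $\omega>0$,*
$$T_+\ge(4-\eta)\,\omega M_+ .$$
*The bound holds for the erasure compressor.*

The two theorems immediately give the following.

**Corollary 6.3.** *Suppose that $n\to\infty$, $M_+\to\infty$ and $L_+/\sqrt n\ll L\ll\omega L_+/\sqrt n$. Then*
$$T_+=(4+o(1))\frac{\omega L_+\Delta}{\sqrt n\,\varepsilon},$$
*and DASHA attains this value. The condition on $L$ holds, for example, when $L=L_+$ and $\omega\gg\sqrt n$.*

The intuition for the number $4$ is as follows. The hard function is a chain of stages. In each stage, a potential $-\frac12\log X$ raises an amplitude $X$, but only on the fraction $q$ of nodes not yet heard. This force contributes $1/(4qX^2)$ to the squared gradient norm. Directions known only to those nodes contribute $qX^2$. The sum is at least $1$ for all $q$ and $X$.

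If $X$ is capped at $A$, the stage lasts until $q\approx A^{-2}$. That takes $2\omega\log A$ rounds, during which $f$ falls by only $\frac12\log A$. The ratio is $4\omega$.

The construction also applies to Rand$K$. Call a method *zero-respecting* if each party only queries, sends and outputs vectors supported on coordinates that were nonzero in some gradient or message it has seen.

**Corollary 6.4.** *Suppose that the conditions of Theorem 6.2 hold, $d\ge2nM_+$, and the compressor is Rand$K$ with $K<d$. In the worst case, every zero-respecting method needs*
$$KT\ge(4-\eta)(d-K)M_+$$
*coordinates per node. DASHA needs at most $4dM_++K(2L\Delta/\varepsilon+1)$ after initialization.*

### 6.2 Individual Smoothness

The functions behind Theorem 6.2 have $\widehat L\approx\sqrt n\,L_+$, so Assumption 5.3 requires a different construction.

**Theorem 6.5.** *For every $\eta>0$ there is $C=C(\eta)$ such that, if $n,\omega,\widehat M\ge C$, then*
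$$\widehat T\ge(2-\eta)\,\omega\widehat M .$$
*The bound holds for the erasure compressor, with every $f_i$ being $\widehat L$-smooth.*

For $\omega\gg\sqrt n$, the leading constant of $\widehat T$ therefore lies between $2$ and $4$. The hard functions in Theorem 6.5 differ from each other by truncated bilinear terms. The next result shows that exactly quadratic differences cannot force a constant above $2$.

**Theorem 6.6.** *Suppose that Assumptions 1.1 and 5.1 hold, every $f_i$ is $\widehat L$-smooth, and every $f_i-f$ is quadratic. With $a=1/(\omega+1)$ and*
$$\gamma^{-1}=L+\Big(\sqrt{\omega(\omega+1)}+\frac{6\omega}{\sqrt n}\Big)\frac{\widehat L}{\sqrt n},$$
*Algorithm 1 satisfies $\mathrm E\|\nabla f(\widehat x)\|^2\le2\Delta/(\gamma T)$.*

### 6.3 Comparison with Synchronized Methods

We now allow uncompressed rounds and charge $\omega+1$ for each. This is their relative cost in coordinates for both compressors of Section 1.2. The method below is MARINA with a fixed synchronization period and stepsizes that increase within each period.

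**Theorem 6.7.** *Under Assumptions 1.1, 5.1 and 5.2, in the regime of Corollary 6.3, a method with periodic uncompressed rounds finds an $\varepsilon$-solution at total cost at most $(2\sqrt2+o(1))\,\omega M_+$.*

By Theorem 6.2, no method without uncompressed rounds has this guarantee.

## A Auxiliary Facts

**1. Descent** (Li et al., 2021). If $f$ is $L$-smooth, then for all $x,g$ and $\gamma>0$,
$$f(x-\gamma g)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2-\frac\gamma2(1-\gamma L)\|g\|^2+\frac\gamma2\|g-\nabla f(x)\|^2.\tag{2}$$

**2. Step and ramp.** Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Its integral $\bar\psi(s)=\int_0^s\psi$ satisfies $\bar\psi(s)\ge(s-1)_+$.

**3. Truncated product.** Let $\kappa:\mathbb R\to[0,\kappa_{\max}]$ be $1$-Lipschitz and vanish near $0$. Define
$$\beta(X,Y)=\frac12\int_{X-Y}^{X+Y}\kappa(s)\,ds .$$
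Its gradient is $\frac12\kappa(X+Y)(1,1)-\frac12\kappa(X-Y)(1,-1)$. Hence $\beta$ is Lipschitz, is $1$-smooth, vanishes near the origin, and satisfies
$$|\beta|\le\kappa_{\max}|Y|,\quad|\partial_X\beta|\le|Y|,\quad0\le\partial_Y\beta\le\kappa_{\max},\quad|\partial_Y\beta-\kappa(X)|\le|Y|.\tag{3}$$

**4. Averages and local sums.** Equip tuples $(x,Y_1,\dots,Y_m)$ with the squared norm $\|x\|^2+\frac1m\sum_l\|Y_l\|^2$. By Jensen's inequality, the supremum norm, Lipschitz constant and smoothness constant of $\frac1m\sum_l g(x,Y_l)$ are at most those of $g$. By Cauchy–Schwarz, a sum of $c$-smooth functions in which each block of variables occurs at most $k$ times is $ck$-smooth.

## B Theorems with Proofs

### B.1 Case of the Upper Bounds

Put $e_i^t=g_i^t-\nabla f_i(x^t)$ and $\delta_i^t=\nabla f_i(x^{t+1})-\nabla f_i(x^t)$. Then $e_i^{t+1}$ equals $(1-a)e_i^t$ plus compression noise, which is conditionally centered and independent across nodes. Therefore
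$$\mathrm E\|e_i^{t+1}\|^2\le(1-a)^2\,\mathrm E\|e_i^t\|^2+\omega\,\mathrm E\|\delta_i^t-ae_i^t\|^2 .\tag{4}$$
Since $e_i^0=0$, induction gives $\mathrm E[e_i^t(e_j^t)^\top]=0$ for $i\ne j$. Thus
$$\mathrm E\|g^t-\nabla f(x^t)\|^2=\frac1{n^2}\sum_i\mathrm E\|e_i^t\|^2 .\tag{5}$$
Write $\mathcal E=\sum_{t<T}\frac1n\sum_i\mathrm E\|e_i^t\|^2$ and $\mathcal G=\sum_{t<T}\mathrm E\|g^t\|^2$.

*Proof of Theorem 6.1.* Let $q=1-a$, so that $\omega(1+q)=q^2/a$ and $q/a=\bar\omega$. Young's inequality gives
$$\|\delta-ae\|^2\le(1+q)\|\delta\|^2+(1+1/q)a^2\|e\|^2.$$
Substituting into (4),
$$\mathrm E\|e_i^{t+1}\|^2\le q\,\mathrm E\|e_i^t\|^2+\frac{q^2}{a}\mathrm E\|\delta_i^t\|^2 .$$
Summing over $t$ and $i$ yields $\mathcal E\le(\gamma\bar\omega L_+)^2\mathcal G$.

Let $z=\gamma\bar\omega L_+/\sqrt n=1-\gamma L\le1$. Summing (2) and using (5),
$$\sum_{t<T}\mathrm E\|\nabla f(x^t)\|^2\le\frac{2\Delta}\gamma-(z-z^2)\mathcal G\le\frac{2\Delta}\gamma .$$
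Finally, $2\bar\omega\le4\omega+1$. ∎

*Proof of Theorem 6.6.* Let $\mathbf A_i$ be the Hessian of $f_i-f$, so $\|\mathbf A_i\|\le2\widehat L$. Then
$$\frac1n\sum_i\langle\delta_i^t,e_i^t\rangle=\Big\langle\nabla f(x^{t+1})-\nabla f(x^t),\frac1n\sum_ie_i^t\Big\rangle+\Big\langle x^{t+1}-x^t,\frac1n\sum_i\mathbf A_ie_i^t\Big\rangle .$$
Put $\mathcal D=\gamma^2\widehat L^2\mathcal G$. The errors are uncorrelated, so by Cauchy–Schwarz the expected sum of this expression over $t$ is at most $3\sqrt{\mathcal D\mathcal E/n}$ in absolute value.

Since $(1-a)^2+\omega a^2=1-a$, summing (4) gives
$$\mathcal E\le\omega(\omega+1)\mathcal D+6\omega\sqrt{\mathcal D\mathcal E/n}.$$
Hence $\sqrt{\mathcal E}\le\big(\sqrt{\omega(\omega+1)}+6\omega/\sqrt n\big)\sqrt{\mathcal D}$. We conclude as in the previous proof. ∎

*Proof of Theorem 6.7.* Run Algorithm 1 with $a=0$ in periods of $\tau=\lceil\omega\rceil$ rounds. In the last round of each period, the nodes send exact gradients and reset $g_i$ to them. A period costs at most $2\omega+1$.

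Let $c=\omega L_+^2/n$. Define the stepsizes $\gamma_{\tau-1},\dots,\gamma_0$ of a period backwards by
$$\gamma_s=1/z_s,\qquad z_s=L+c\sum_{s<t<\tau}\gamma_t .$$
By (4) and (5), within a period $\mathrm E\|g^t-\nabla f(x^t)\|^2\le c\sum_{s<t}\gamma_s^2\,\mathrm E\|g^s\|^2$. When (2) is summed over the period, the coefficient of $\mathrm E\|g^s\|^2$ is $-\frac{\gamma_s}2(1-\gamma_sz_s)=0$.

Output an iterate with probability proportional to its stepsize. Then $\lceil2\Delta/(\Gamma\varepsilon)\rceil$ periods suffice, where $\Gamma=\sum_{s<\tau}\gamma_s$.

From $z_{s-1}=z_s+c/z_s$ we get $z_{s-1}^2\ge z_s^2+2c$. Therefore $L+c\Gamma\ge\sqrt{2c\tau}$, and $\Gamma\ge(\sqrt2-o(1))\sqrt n/L_+$. So at most $(\sqrt2+o(1))M_+$ periods are needed. ∎

### B.2 From Subspaces to Arbitrary Methods

In this and the following subsections, the compressor is the erasure compressor unless stated otherwise.

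"Near $V$" means within some fixed positive distance of the subspace $V$. A function $\varphi$ is *flat along* $V$ if $\varphi(u)=\varphi(P_Vu)$ for all $u$ near $V$, where $P_V$ is the orthogonal projection.

Let $\mathcal H=\mathcal H_1\times\mathcal H_2$ be a finite-dimensional Euclidean space. Let $\varphi_1,\dots,\varphi_n$ be Lipschitz functions on $\mathcal H$ with Lipschitz gradients. For $\nu,\lambda>0$, put
$$F_i(u)=\varphi_i(u)+\frac\nu2\|u_1\|^2+\frac\lambda2\|u_2\|^2,\qquad F=\frac1n\sum_iF_i,\qquad\Delta_0=F(0)-\inf F .$$

A *schedule* consists of subspaces $V^t$ for the server ($0\le t\le T$) and $V_i^t$ for the nodes ($1\le t\le T$). Each is a product of a subspace of $\mathcal H_1$ and a subspace of $\mathcal H_2$, and depends only on which nodes are heard in which rounds. We require the following.

- **(S1)** The subspaces are nondecreasing in $t$, with $\nabla\varphi_i(0)\in V^0$ and $V^{t-1}\subseteq V_i^t$. If node $i$ is heard in round $t$, then $V_i^t\subseteq V^t$.
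- **(S2)** The function $\varphi_i$ is flat along $V_i^t$.
- **(S3)** With probability at least $1-\eta$, we have $\|\nabla F\|^2\ge\varepsilon_0$ everywhere near $V^T$.

**Lemma B.1.** *Suppose that a schedule exists. For every $T$-round method there are functions $f_1,\dots,f_n$ with*
$$f(0)-\inf f\le\Delta_0,\qquad\mathrm E\|\nabla f(\widehat x)\|^2\ge(1-2\eta)\varepsilon_0 .$$
*Their constants $L$, $L_+$ and $L_i$ exceed those of $\{\varphi_i\}$ by at most $\nu+\lambda+1$.*

*Proof.* Let $Q_k:\mathcal H_k\to\mathbb R^D$, $k=1,2$, be independent uniformly random linear isometries, and let $Q=\mathrm{diag}(Q_1,Q_2)$.

Take a $C^\infty$ function $\varrho$ with $\varrho(s)=s$ on $[0,1]$, $0\le\varrho'\le1$, and $\varrho$ constant on $[2,\infty)$. Put $\Pi(z)=R\varrho(\|z\|/R)\,z/\|z\|$ on $\mathbb R^{2D}$. This map is $1$-Lipschitz, has norm at most $2R$, and is the identity on the ball of radius $R$. Its Jacobian is $\mathcal O(1/R)$-Lipschitz, uniformly in $D$. Define
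$$f_i(z)=\varphi_i(Q^\top\Pi(z))+\frac\nu2\|z_1\|^2+\frac\lambda2\|z_2\|^2 .$$

The $\varphi_i$ are Lipschitz, so we can fix $R$, independently of $D$, so large that the smoothness claims hold and $\|\nabla f(z)\|^2\ge\varepsilon_0$ whenever $\|z\|\ge R$. Also $f(0)=F(0)$ and $f(z)\ge F(Q^\top\Pi(z))$, which bounds the gap. For $\|z\|<R$ we have $Q^\top\nabla f(z)=\nabla F(Q^\top z)$. Consequently, on the event in (S3), $\|\nabla f(z)\|^2\ge\varepsilon_0$ whenever $Q^\top\Pi(z)$ is near $V^T$.

There are finitely many erasure patterns, so one distance $\delta_0>0$ works in all instances of (S2) and (S3). Condition on the pattern and on the method's random bits. Consider an auxiliary run in which node $i$ is answered in round $t$ using $\varphi_i\circ P_{V_i^t}$ in place of $\varphi_i$.

By (S1) and induction, everything node $i$ sees in this run up to its queries in round $t$ depends on $Q$ only through the restriction of $Q$ to $V_i^t$. The output depends only on the restriction to $V^T$.

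Let $z$ be a query or the output of the auxiliary run, and let $V$ be the corresponding subspace. Given $Q|_V$, a unit vector of $\mathcal H_k$ orthogonal to $V$ is mapped uniformly to the unit sphere of a space of dimension at least $D-\dim\mathcal H$. Hence
$$\mathrm E\,\mathrm{dist}(Q^\top\Pi(z),V)^2\le\frac{4R^2\dim\mathcal H}{D-\dim\mathcal H}.$$

There are at most $nJT+1$ such points. For large $D$, with probability at least $1-\eta$, all their distances are below $\delta_0$. On that event, (S2) shows that the auxiliary run coincides with the true run. The claimed bound therefore holds on average over $Q$, and so for some fixed $Q$. ∎

**Rescaling.** Let $(\Lambda,M)$ be $(L_+,M_+)$ or $(\widehat L,\widehat M)$. Suppose that the corresponding constant of the functions in Lemma B.1 is at most $(1+\eta)\sqrt n$. Replace $f_i$ by $\alpha\ell f_i(\cdot/\ell)$, where
$$\alpha^2=\frac{\varepsilon}{(1-3\eta)\varepsilon_0},\qquad\frac\alpha\ell=\frac{\Lambda}{(1+\eta)\sqrt n}.$$
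This multiplies gradients by $\alpha$, smoothness constants by $\alpha/\ell$, and the gap by $\alpha\ell$. A method for the rescaled functions induces one for the original functions. Hence no $T$-round method finds an $\varepsilon$-solution of all the rescaled problems. Their gap is at most $\Delta$ provided that
$$\Delta_0\le(1-4\eta)\,\varepsilon_0M .\tag{6}$$

### B.3 Case of Mean-Squared Smoothness

Fix $\eta\in(0,1/10)$. It suffices to prove Theorem 6.2 with $4-\mathcal O(\eta)$. Let $A$ be sufficiently large in terms of $\eta$, and put $\theta=4/A^2\le\eta$.

**The potential.** Define $W$ by $W(-3)=0$ and
$$W'(X)=\begin{cases}0,&X\le-3\ \text{ or }\ X\ge A,\\ 2/\eta,&-2\le X\le4,\\ \dfrac1{2(X-3)},&5\le X\le A-1,\end{cases}$$
with $W'$ interpolated linearly on the three remaining intervals. Then $W'(X)\ge\frac1{2(X-3)}$ on $[4,A-1]$. With $\bar W=W(A)$,
$$\bar W\le\tfrac12\log A+16/\eta,\qquad A\big(\bar W-W(A-1)\big)\le\tfrac12 .\tag{7}$$

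**The functions.** The spaces $\mathcal H_1$ and $\mathcal H_2$ have coordinates $X_{ji}$ and $Y_{ji}$, for stages $j\in[N]$ and nodes $i\in[n]$. The squared norm is $\frac1n\sum_{j,i}(X_{ji}^2+Y_{ji}^2)$. Put
$$s_{ji}=1-\psi(AY_{ji}-1),\qquad\bar s_j=\frac1n\sum_is_{ji},\qquad G_j=\psi(2-\bar s_j/\theta),\qquad G_0=1,$$
$$Z_j=\theta^2e^{-A\bar W}+\frac1n\sum_is_{ji}e^{-AW(X_{ji})},\qquad U_j=\frac1A\log\frac{Z_j}2 .$$
For large $A$ we have $-\bar W-1\le U_j\le0$.

Thus $-U_j$ is a soft minimum of $W(X_{ji})$ over the nodes whose coordinate $Y_{ji}$ has not been raised. The gate $G_j$ opens the next stage when few such nodes remain.

Let $H=e^{A\bar W}/\theta+A+1$, and define the barrier
$$B(X,Y)=H\bar\psi(-X-1)+\frac HA\bar\psi(A|Y|-2).$$
Take $\beta$ from Fact 3 with $\kappa(X)=\min\{(X-1)_+,A\}$. Set $\nu=\lambda=1/(2A)$ and
$$\varphi_i=\sum_{j=1}^N\Big[G_{j-1}U_j+\frac1n\sum_{k=1}^nB(X_{jk},Y_{jk})\Big]-\sum_{j=1}^N\beta(X_{ji},Y_{ji}).$$

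**Lemma B.2.** *There is $C_1=C_1(\eta)$ such that $\{\varphi_i\}$ has constants $L\le C_1$ and $L_+\le\sqrt n+C_1$. Moreover, $\Delta_0\le N(\bar W+4)$.*

*Proof.* The first sum is common to all nodes. Since $Z_j$ is bounded away from zero, Fact 4 and the chain rule bound its smoothness independently of $n$ and $N$.

In our norm, the second sum is $n$-smooth and involves only the coordinates of node $i$. These coordinate sets are disjoint. The second sums therefore have mean-squared constant at most $\sqrt n$, and their average is $1$-smooth.

Finally, $F(0)\le0$ and $G_{j-1}U_j\ge-\bar W-1$. By (3), $B-\beta\ge H(|Y|-3/A)_+-A|Y|\ge-3$. ∎

**Lemma B.3.** *At every point where $G_j<1$ for some $j\in[N]$, we have $\|\nabla F\|^2\ge1-2\eta$.*

*Proof.* Take the first such $j$, so that $G_{j-1}=1$ and $\bar s_j>\theta$. We drop the index $j$ from the coordinates. Define the weights
$$p_i=s_ie^{-AW(X_i)}/Z .$$
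Since $Z\ge\theta e^{-A\bar W}$, we have $\frac1n\sum_ip_i\ge1-\theta$ and $p_i\le H-1$.

Put $\xi_i=n\,\partial F/\partial X_i$ and $\zeta_i=n\,\partial F/\partial Y_i$. Then $\|\nabla F\|^2\ge\frac1n\sum_i(\xi_i^2+\zeta_i^2)$, so it suffices to prove
$$\xi_i^2+\zeta_i^2\ge p_i-\eta\qquad\text{for every }i.\tag{8}$$

The term $U_j$ is nonincreasing in $Y_i$. So is $G_jU_{j+1}$ when $j<N$, because $U_{j+1}\le0$. Hence
$$\xi_i=-p_iW'(X_i)-H\psi(-X_i-1)-\partial_X\beta+\nu X_i,$$
$$\zeta_i\le H\,\mathrm{sgn}(Y_i)\,\psi(A|Y_i|-2)-\partial_Y\beta+\nu Y_i .$$

We may assume $p_i>\eta$. Then $s_i>0$, so $Y_i<2/A$. If $Y_i\le-3/A$, then $\zeta_i\le-H$ and (8) holds.

Otherwise $|Y_i|\le3/A\le1/2$. By (3), $\zeta_i\le1-\kappa(X_i)$. If $X_i\le A$, then also
$$\xi_i\le1-p_iW'(X_i)-H\psi(-X_i-1).$$
There are four cases.

1. If $X_i\le-2$, then $\xi_i^2\ge(H-1)^2\ge p_i$.
2. If $-2\le X_i\le4$, then $\xi_i\le1-2p_i/\eta\le-p_i/\eta<-1$. Hence $\xi_i^2\ge p_i$.
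3. If $4\le X_i\le A-1$, put $b=X_i-3$. Then $|\xi_i|\ge p_i/(2b)-1$ and $|\zeta_i|\ge b+1$, so
$$\xi_i^2+\zeta_i^2\ge2b|\xi_i|-b^2+(b+1)^2\ge p_i .$$
4. If $X_i\ge A-1$, then (7) gives $p_i\le2/\theta=A^2/2\le(A-3)^2\le\zeta_i^2$. ∎

*Proof of Theorem 6.2.* **Flatness.** For $S\subseteq[n]$, let $V(j,S)$ be spanned by all coordinates of the stages before $j$, all $X_{jk}$, and the $Y_{jk}$ with $k\in S$. For $j>N$, let it be the whole space.

Suppose that $j\le N$ and $n-|S|\ge2\theta n$. Near $V(j,S)$, the following hold.

- We have $s_{jk}=1$ for $k\notin S$, and $s_{j'k}=1$ for all $j'>j$.
- Consequently, $G_{j'}=0$ for all $j'\ge j$.
- The barrier terms of the coordinates outside $V(j,S)$ vanish, as do the $\beta$ terms of later stages.

Thus $\varphi_i$ is flat along $V(j,S)$ for every $i\in S$, and Lemma B.3 applies near this subspace.

**The schedule.** Let $\tau=\lfloor\omega\log(1/(4\theta))\rfloor+1$. Maintain a state $(j,S)$, initially $(1,\emptyset)$, and set $V^0=V(1,\emptyset)$. In round $t$:

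1. Set $V_i^t=V(j,S\cup\{i\})$.
2. Add the heard nodes to $S$.
3. If now $n-|S|<2\theta n+1$, move to the state $(j+1,\emptyset)$.
4. Let $V^t$ be the subspace of the resulting state.

Conditions (S1) and (S2) hold.

**Duration.** Since $\omega/(\omega+1)\ge e^{-1/\omega}$, the number of nodes not heard in $\tau-1$ consecutive rounds is binomial with mean at least $4\theta n$. By Chebyshev's inequality, for large $n$, a stage lasts fewer than $\tau$ rounds with probability at most $\eta^2$.

By Markov's inequality, with probability at least $1-\eta$, at most $\eta N$ of the $N$ stages are that short. So (S3) holds with $\varepsilon_0=1-2\eta$ for every $T<(1-\eta)N\tau$.

**The constant.** Take
$$N=\Big\lfloor\frac{(1-6\eta)M_+}{\bar W+4}\Big\rfloor .$$
Lemma B.2 gives (6). For $C$ large enough, it also shows that the rescaled problems satisfy Assumptions 5.1 and 5.2.

By (7), for large $A$,
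$$\log\frac1{4\theta}=2\log A-\log16\ge4(1-\eta)(\bar W+4).$$
Therefore $T_+\ge(1-\eta)N\tau\ge(4-\mathcal O(\eta))\,\omega M_+$. ∎

*Proof of Corollary 6.4.* Use the rescaled functions $F_i$ directly, with no random embedding. They depend on $2nN\le d$ coordinates.

During stage $j$, call node $i$ heard if its Rand$K$ mask contains $Y_{ji}$. These events are independent and have probability $1/(\omega+1)$. By flatness, $\nabla F_i$ maps $V_i^t$ into itself. The message of an unheard node lies in $V^{t-1}$.

By induction, a zero-respecting method stays in the subspaces of the schedule. The preceding proof gives $T\ge(4-\eta)\omega M_+$, and $K\omega=d-K$. The upper bound follows from Theorem 6.1. ∎

### B.4 Case of Individual Smoothness

We release small subproblems at a steady rate. Each has gap about $1/2$. A subproblem released $s\omega$ rounds ago still contributes about $e^{-s}$ to the squared gradient norm. The ratio of $\int_0^\infty e^{-s}ds$ to the gap is the constant $2$.

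The release must be triggered by the accuracy of a query, without revealing the vectors of unheard nodes. The next lemma makes this possible.

**Lemma B.4.** *Let $v_1,\dots,v_r$ be a basis of $\mathbb R^r$, and put $E_S=\mathbb R\times\mathrm{span}\{v_k:k\in S\}$. Every bounded Lipschitz function on $\mathbb R\times\mathbb R^r$ is a uniform limit of $C^2$ functions that have bounded derivatives up to order two and are flat along every $E_S$.*

*Proof.* First mollify the function. Then process the sets $S$ in order of nondecreasing size. Suppose that the current function $\Psi$ is flat along $E_{S'}$ for every earlier $S'$. Replace it by
$$\widetilde\Psi=\Psi+\chi\cdot(\Psi\circ P_{E_S}-\Psi).$$
Here $\chi$ is a $C^\infty$ cutoff of the distance to $E_S$, equal to $1$ up to distance $\delta$ and to $0$ beyond $2\delta$. The new function has bounded derivatives, is flat along $E_S$, and differs from $\Psi$ by $\mathcal O(\delta)$.

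Let $S'$ be earlier than $S$. Then $S\cap S'$ is also earlier, and $E_S\cap E_{S'}=E_{S\cap S'}$ by linear independence. Suppose that $u$ is within $\delta$ of $E_{S'}$ and $\chi(u)\ne0$. Then $u$ and $P_{E_S}u$ are within $\mathcal O(\delta)$ of $E_{S\cap S'}$ and have the same projection onto it. For small $\delta$, this gives $\Psi(u)=\Psi(P_{E_S}u)$.

Thus $\widetilde\Psi=\Psi$ near $E_{S'}$, and the earlier flatness is preserved. ∎

Fix a small $h>0$, and put
$$b=\lceil h^{-2}\rceil,\qquad\phi_u=\frac1{e^{h(u+1)}-1}\quad(u\in[b]).$$
Below, "large" means large in terms of $h$ alone.

**The hidden vectors.** Choose a basis $v_1,\dots,v_r$ of $\mathbb R^r$ with $\|v_k\|^2=r$ and $\langle v_k,v_{k'}\rangle=\sqrt r$ for $k\ne k'$. Let $\bar v$ be its average. Write $\pi=|S|/r$ and $c=1-r^{-1/2}$. By symmetry, the projection of $\bar v$ onto $\mathrm{span}\{v_k:k\in S\}$ is a multiple of $\sum_{k\in S}v_k$. This gives
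$$\sigma(S):=\mathrm{dist}\big(\bar v,\mathrm{span}\{v_k:k\in S\}\big)^2=\frac{c(\sqrt r+c)(1-\pi)}{c+\pi\sqrt r}\le r .$$
For fixed $\pi>0$, this tends to $(1-\pi)/\pi$ as $r\to\infty$. By the law of large numbers and the monotonicity of $\sigma$, we can fix $r$ so that, for all $u\in[b]$,
$$\mathrm E\,\sigma(S)\ge\frac1{e^{h(u+1/2)}-1}>\phi_u\tag{9}$$
whenever $S$ contains each index independently with probability at most $1-e^{-hu}$.

**The scalar functions.** Let $P(0)=0$ and $P'(x)=-\min\{1,(1-x)_+\}$, so that $P\ge-1/2$. Take a $C^\infty$, $1$-Lipschitz function $\kappa:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/b]$ and satisfies $\kappa(x)\ge\min\{x-2/b,1\}$. Then
$$|P'(x)|+\kappa(x)\ge1-2/b\qquad\text{for all }x.\tag{10}$$
Let $\beta$ be the corresponding function from Fact 3.

By Lemma B.4, there is a function $\Psi$ with bounded derivatives, flat along every $E_S$, such that
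$$0\le\Psi(x,Y)-\min\{\|Y-\kappa(x)\bar v\|^2,\,r\}\le1/b .\tag{11}$$
In particular,
$$\Psi(x,Y)\ge\kappa(x)^2\sigma(S)\qquad\text{near }E_S.\tag{12}$$

**The functions.** Let $m=\lfloor n/r\rfloor$, and label $mr$ of the nodes by pairs $(l,k)\in[m]\times[r]$. The space $\mathcal H_1$ has coordinates $x_j$, $j\in[N]$, with the standard norm. The space $\mathcal H_2$ has orthogonal blocks $y_j=(Y_{j1},\dots,Y_{jm})$, where $Y_{jl}\in\mathbb R^r$ and $\|y_j\|^2=\frac1m\sum_l\|Y_{jl}\|^2$. Set
$$\nu=1/b,\qquad\lambda=b\sqrt r\,\big(\sqrt r+h^{-1/2}+1\big).$$

For $b\le w\le N$, *window* $w$ is the index set $I_w=\{w-b+1,\dots,w\}$. Its gate is
$$G_w=\psi\Big(\sum_{j\in I_w}\Big[\phi_{w+1-j}\,\kappa(x_j)^2-\frac1m\sum_l\Psi(x_j,\lambda Y_{jl})\Big]\Big).$$
Put $Z_j=0$ for $j\le b$, and for $j>b$ put
$$Z_j=\prod_{w=j-1}^{\min\{j+b-2,\,N\}}(1-G_w).$$

Let $\chi(x)=-P(x)\,\psi(2-|x|/\delta)$. Then $|\chi|\le2\delta$, and $P+\chi=0$ on $[-\delta,\delta]$. By Fact 4, $\|\nabla Z_j\|$ is bounded in terms of $h$ alone. Choose $\delta=\delta(h)\le h/4$ so that $6b\delta\sup\|\nabla Z_j\|\le1$.

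Node $(l,k)$ receives
$$\varphi_{(l,k)}=\sum_{j=1}^N\big[P(x_j)+Z_j\chi(x_j)\big]-\frac n{\sqrt{mr}}\sum_{j=1}^N\beta\Big(x_j,\frac{\langle v_k,Y_{jl}\rangle}{\sqrt{mr}}\Big).$$
The remaining nodes receive only the first sum. The second sums contribute $-\sum_jR_j$ to $F$, where
$$R_j=\frac1{\sqrt{mr}}\sum_{l,k}\beta\Big(x_j,\frac{\langle v_k,Y_{jl}\rangle}{\sqrt{mr}}\Big).$$
The $l$-th component of $\nabla_{y_j}R_j$ is $\frac1r\sum_k(\partial_Y\beta)\,v_k$. So (3) gives
$$|R_j|,\ \ |\partial_{x_j}R_j|,\ \ \big\|\nabla_{y_j}R_j-(\kappa(x_j)\bar v)_{l\in[m]}\big\|\ \le\ \sqrt r\,\|y_j\|,\qquad\|\nabla_{y_j}R_j\|\le\sqrt r .\tag{13}$$

**Lemma B.5.** *Each $\varphi_i$ is $\big(n/\sqrt{mr}+C_2(h)\big)$-smooth, and $\Delta_0\le N(1/2+h)$.*

*Proof.* Fact 4 bounds the smoothness of the first sum. In the second sum, the $2N$ arguments of $\beta$ are orthonormal linear functionals, and $\beta$ is $1$-smooth.

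For the gap, $F(0)=0$ and $P+Z_j\chi\ge-\frac12-2\delta$. By (13), $\frac\lambda2\|y_j\|^2-R_j\ge-r/(2\lambda)\ge-h/2$. ∎

**Lemma B.6.** *At every point where some $G_w<1$, we have $\|\nabla F\|^2\ge\varepsilon_0$, where $\varepsilon_0=(1-\mathcal O(\sqrt h))/h$.*

*Proof.* We may assume $\|\nabla F\|^2\le1/h$. Take the first $w$ with $G_w<1$. Either $w=b$ or $G_{w-1}=1$. In both cases, $Z_j=0$ for all $j\in I_w$.

Let $F^\circ=F-\sum_jZ_j\chi(x_j)$. At most $3b$ of the $Z_j$ depend on the variables of window $w$. By the choice of $\delta$, the gradients of $F$ and $F^\circ$ in these variables differ in norm by at most $1$.

For $j\in I_w$, the last bound in (13) now gives $\lambda\|y_j\|\le\sqrt r+h^{-1/2}+1$. Thus $\sqrt r\,\|y_j\|\le1/b$. Put
$$\rho_j^2=\frac1m\sum_l\|\lambda Y_{jl}-\kappa(x_j)\bar v\|^2 .$$
By (13),
$$\|\nabla_{y_j}F^\circ\|\ge\rho_j-1/b,\qquad|\partial_{x_j}F^\circ|\ge|P'(x_j)|-2/b .$$
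The second inequality uses $\nu x_j\le1/b$ when $x_j\le1$, and it is trivial when $x_j>1$. Therefore
$$\|\nabla F\|\ge\Big(\sum_{j\in I_w}\big[P'(x_j)^2+\rho_j^2\big]\Big)^{1/2}-2 .$$

Since $G_w<1$, inequality (11) gives
$$\sum_{j\in I_w}\rho_j^2\ge\sum_{j\in I_w}\phi_{w+1-j}\,\kappa(x_j)^2-2 .$$
By Cauchy–Schwarz, $p^2+\phi\kappa^2\ge\frac\phi{1+\phi}(|p|+\kappa)^2$. Combining this with (10),
$$\sum_{j\in I_w}\big[P'(x_j)^2+\rho_j^2\big]\ge\Big(1-\frac2b\Big)^2\sum_{u=1}^be^{-h(u+1)}-2=\frac{1-\mathcal O(h)}h .\qquad∎$$

*Proof of Theorem 6.5.* **The schedule.** Let $\tau=\lfloor h\omega\rfloor$. Maintain a counter $w$, initially $b$, and call the indices $j\le w$ *released*. Let $S_{jl}$ be the set of $k$ such that node $(l,k)$ has been heard since $j$ was released.

The server's subspace is spanned by the released coordinates $x_j$ and, in each block $Y_{jl}$ with $j$ released, by $\{v_k:k\in S_{jl}\}$. The subspace of node $(l,k)$ is the server's subspace at the start of the round, together with $v_k$ in each block $Y_{jl}$ with $j$ released. Unlabeled nodes use the server's subspace.

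We keep the invariant
$$\frac1m\sum_l\sigma(S_{jl})\ge\phi_{w+1-j}+\frac rm\qquad\text{for all }j\in I_w.\tag{14}$$
After each round, update the sets $S_{jl}$. If (14) fails, increase $w$ by $b$ and call this a *jump*. Otherwise, increase $w$ by $1$ if it has been unchanged for $\tau$ rounds.

After this update (14) holds, because $\phi_u$ decreases in $u$ and $\sigma(\emptyset)\ge\phi_1+r/m$ for large $m$. Once $w>N$, take all subspaces to be $\mathcal H$.

**Flatness.** Suppose that $w\le N$. Adding one node's vector changes the left side of (14) by at most $r/m$. Hence, near the subspace of any party, (12) and (14) give $G_{w'}=0$ for all $w'\ge w$. Here unreleased indices contribute nonpositive terms, since $\kappa(x_j)=0$ for them.

It follows that $Z_j=1$ for $j>w$. So for these $j$, both $P(x_j)+Z_j\chi(x_j)$ and the $\beta$ terms vanish. The gates with $w'<w$ are flat because $\Psi$ is. A node's $\beta$ terms with $j\le w$ depend only on its own subspace. This proves (S2).

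The first sum in $\varphi_i$ is flat along $V^0$, and the second vanishes near the origin. Thus $\nabla\varphi_i(0)\in V^0$. The rest of (S1) holds by construction. Since $G_w=0$, Lemma B.6 applies near the server's subspace as long as $w\le N$.

**Duration.** Call $j$ *bad* if, for some $u\in[b]$, the nodes heard in the first $u\tau$ rounds after its release give
$$\frac1m\sum_l\sigma(S_{jl})<\phi_u+\frac rm .$$
Each node is heard in those rounds independently, with probability at most $1-e^{-hu}$. By (9) and Chebyshev's inequality, for large $m$, each index is bad with probability at most $h^2/b$. So with probability at least $1-h$, at most $hN/b$ indices are bad.

An index $j\in I_w$ has been released for at most $(w+1-j)\tau$ rounds. Hence each jump is caused by a bad index, and that index then leaves the window permanently. On the event above, after $T$ rounds,
$$w\le b+T/\tau+hN .$$
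Thus (S3) holds with $\eta=h$ whenever $N\ge b/h$ and $T\le(1-2h)N\tau$.

**The constant.** Take
$$N=\Big\lfloor\frac{(1-4h)\,\varepsilon_0\widehat M}{1/2+h}\Big\rfloor .$$
By Lemma B.5, condition (6) holds. For large $n$, the functions given by Lemma B.1 are each $(1+h)\sqrt n$-smooth. For large $\omega$ and $\widehat M$, we conclude that
$$\widehat T\ge(1-2h)N\tau\ge\big(2-\mathcal O(\sqrt h)\big)\,\omega\widehat M .$$
Choosing $h$ small in terms of $\eta$ completes the proof. ∎
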